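# How Much of a Symbol Sequence Is Needed to Reconstruct Its Phase Generator?

Claude

*Autonomous unpublished manuscript*

**Abstract:** Jaeger reconstructs the phase generator (Fischer cover) of a coherent language from a noise-free sequence containing all words of a certain length. Over growing alphabets, his premises can force this length to be exponential in the number $m$ of phases. Suppose that some phase-fixing word has length $s$ and that a bound $n\ge m$ is known. We show first that words of length $s+m+2n-2$ suffice for a polynomial-time reconstruction. Second, words of length $O(s+m\sqrt n+n^2/m)$ exclude every other language with at most $n$ phases. Each term is necessary in the worst case, the last two already over three symbols. Third, if every admissible symbol is emitted with conditional probability at least $\delta$, an exhaustive search recovers the generator from about $\delta^{-(2n-1)}$ symbols and tolerates adversarial substitutions at a rate of about $\delta^{2n-1}$. For $n\ge2$, $\delta\le1/3$ and at least three symbols, both quantities are optimal up to factors polynomial in $n$, the alphabet size and $\log(1/\delta)$.

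## 1 Introduction

In Jaeger's method for analyzing robot behavior [11], a long symbol sequence $T$ is condensed into a normal form automaton, the *phase generator*. His Proposition 4.7 states that this step is correct if $T$ belongs to a coherent language $C$ and four further premises hold for two numbers $p$ and $f$:

- *Fixing.* Every phase is fixed by a word of length at most $p$.
- *Separation.* Any two words of length at least $p$ which have the same continuations up to depth $f$ have the same continuations altogether.
- *Purity.* There is no noise in $T$.
- *Completeness.* Every word of $C$ of length $p+f$ appears in $T$.

The proposition does not say how large the window $p+f$ must be, or when an observer can be certain of the result. The present article answers these questions and then dispenses with all four premises for random sequences. Throughout, $m$ is the number of phases of $C$, $s$ is the length of a shortest phase-fixing word, and $n\ge m$ is a bound known to the observer.

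1. **Reconstruction.** Under purity and completeness, a window of length $s+m+2n-2$ suffices, and no separation premise is needed (Proposition 3.3). The separation premise can by itself force an exponential window (Proposition 3.4). Over unrestricted alphabets, the optimal window in terms of $n$ alone is $n^2/2+O(n)$.

2. **Certainty.** The window that excludes all rival languages with at most $n$ phases has the worst-case order
$$\Theta\left(s+m\sqrt n+n^2/m\right)$$
for $m\ge3$ and unrestricted alphabets (Corollary 4.4). For $n=m$ and $s=1$, the correct generator is thus found with a linear window, but certainty can require a window of order $m^{3/2}$. This is the main result.

3. **Noise.** If admissible symbols have conditional probability at least $\delta$, the critical sequence length is $\delta^{-(2n-1)}$ and the critical noise rate is $\delta^{2n-1}$, up to polynomial factors (Propositions 5.3 and 5.4). The lower bounds assume $n\ge2$, $\delta\le1/3$ and three symbols. The procedure used here is not efficient.

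Section 2 reviews earlier work. Sections 3, 4 and 5 treat the three results in turn, and section 6 lists what remains open.

## 2 Finite descriptions from finite observations

Earlier work draws either on the *probabilities* of words or on the mere fact that they are *admissible*.

On the probabilistic side, two hidden Markov models with $n$ states are equivalent if their exact word probabilities agree up to length $2n-1$ [13]. Consistent estimators of deterministic generators, under various assumptions, are given in [16], [18] and [20], and noisy observations are considered in [9]. The recent article [20] lists convergence rates for its estimator as an open problem. The finite-sample bounds of Clark and Thollard [5] concern independent words drawn from an initial state. Section 5 uses a single sequence and needs neither stationarity nor a Markov property. In return, it only recovers states that differ in their admissible futures.

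On the combinatorial side, the phase generator is the minimal deterministic presentation introduced by Fischer [8]. Cai and Frongillo [3] study how to compare presentations that are given explicitly. Short separating and fixing words go back to Moore [12] and Hibbard [10]; see [1] for partial automata. Rystsov [14] showed that the shortest word missing from a deterministic $n$-state generator can have length $n(n+1)/2$, and no more.

The closest earlier argument is due to Wieczyński [19, Lemma 5.1]. Using only admissibility, he fixes two generators simultaneously by concatenating a fixing word for each. Together with the bounds of Moore and Hibbard, this gives a window $n^2+O(n)$. Section 3 needs only one fixing word, which leads to the optimal constant $1/2$. Section 4 assumes nothing about the rival's fixing words. I know of no earlier counterpart to the bounds proved there.

## 3 Reconstructing the phase generator from one minimal future

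### 3.1 Generators and their futures

A *generator* is a finite, strongly connected graph with at least one edge, whose edges are labeled from a finite alphabet $\Sigma$. The labels of its paths form a *coherent language*. All generators below are deterministic.

We write $q\cdot w$ for the state reached from $q$ by reading $w$, if this is possible. For a set $B$ of states, $B\cdot w$ is the set of all states so reached. The *future* $F(q)$ is the set of words readable from $q$, and $F_d(q)$ consists of its words of length at most $d$.

Every coherent language $C$ has, up to isomorphism, exactly one deterministic generator whose states have pairwise different futures. It arises from any deterministic generator of $C$ by merging states with equal futures [8]. This is the phase generator [11, Proposition 4.5], and its states are the *phases*. If $Q$ is its state set, a word $u$ is *phase-fixing* iff $Q\cdot u$ is a singleton (cf. [3, Lemma 2.2]).

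The following facts are classical [12], [10], [1].

**Proposition 3.1** Let $G$ be a phase generator with $m$ states.

1. Different states $q$ have different sets $F_{m-1}(q)$.
2. Some phase-fixing word has length at most $m(m-1)/2$.
3. If $H$ is the phase generator of another language and has at most $n$ states, then $F_{m+n-1}(q)\ne F_{m+n-1}(x)$ for all states $q$ of $G$ and $x$ of $H$.

**Proof** In any deterministic labeled graph, partition the states according to $F_d$. As $d$ grows, the partitions become strictly finer until they stabilize. So the $d$-th partition is final or has at least $d+1$ classes. This gives (1).

It also shows that no class of depth $m-j+1$ contains $j\ge2$ states. A word of at most this length therefore shrinks any set of $j$ states without emptying it. Summing over $j$ gives (2).

By strong connectivity, the language of a generator is the set of subwords of any one future. Hence $F(q)\ne F(x)$ in (3), and the partition argument applies to the disjoint union of $G$ and $H$. □

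### 3.2 The procedure

The idea of selecting a minimal future is Jaeger's. He uses it to find a starting node in a graph made from the futures of all observed pasts, and this is why all those futures have to be separated correctly. We instead discard every future but the minimal one. The generator is read off from it by the classical construction of an automaton from its behavior to depth $2n-1$ [17].

**Procedure 3.2** The input is a sequence $T$ and numbers $n$ and $p$. Put $f=2n-1$.

*Step 1* For each word $u$ of length $p$ that begins a subword of $T$ of length $p+f$, let $R_u$ consist of all prefixes of the words $v$ of length $f$ such that $uv$ occurs in $T$.

*Step 2* Let $R$ be a set $R_u$ of least cardinality.

*Step 3* For $v\in R$ with $|v|\le n$, put $[v]=\{w : |w|\le n-1,\ vw\in R\}$. The output states are the sets $[v]$ with $|v|\le n-1$. For such $v$ and each symbol $a$ with $va\in R$, draw an $a$-transition from $[v]$ to $[va]$.

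The running time is polynomial in $|T|$ and $n$.

**Proposition 3.3** Let $C$ have $m\le n$ phases and a phase-fixing word of length $s$, and let $p\ge s+m-1$. If $T\in C$ contains all words of $C$ of length $p+2n-1$, then Procedure 3.2 returns the phase generator of $C$.

**Proof** Every path can be prolonged in both directions. So $R_u$ is defined precisely for the words $u\in C$ of length $p$, and
$$R_u=\bigcup_{q\in Q\cdot u}F_f(q). \tag{1}$$

Let $q$ be any phase. Append to the fixing word a path of length at most $m-1$ leading to $q$, and prolong the result to the left within $C$. This gives a word $u$ of length $p$ with $Q\cdot u=\{q\}$. Thus every $F_f(q)$ is among the sets $R_u$. By (1), a set of least cardinality satisfies $R=F_f(q)$ for some $q$.

It follows that $[v]=F_{n-1}(q\cdot v)$ in step 3. Every phase has the form $q\cdot v$ with $|v|\le n-1$. By Proposition 3.1(1), $q\cdot v\mapsto[v]$ is a bijection onto the output states. Since $va\in R$ iff $a$ is readable from $q\cdot v$, it is an isomorphism. □

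The past selected in step 2 need not be phase-fixing. It only has to look like a phase up to depth $2n-1$.

### 3.3 How long the window has to be

We first measure what is gained by dropping the separation premise.

**Proposition 3.4** For every $r\ge1$ there is a coherent language over $r+4$ symbols, with $m\le2r+1$ and $s\le1$, for which the separation premise requires $f\ge2^r$, whatever $p$ is.

**Proof** We use a binary counter. Its state set $Q$ consists of $0_i,1_i$ for $1\le i\le r$, and a state $*$. The symbols $a_0,\dots,a_r$ fix $*$ and otherwise act as follows:

- If $i>j$, then $a_j$ fixes $0_i$ and $1_i$.
- If $i=j$, then $a_j$ maps $0_i$ to $1_i$ and $1_i$ to $*$.
- If $i<j$, then $a_j$ maps $1_i$ to $0_i$ and $0_i$ to $*$.

Put $A=\{0_1,\dots,0_r\}$. A symbol $c$ maps $A\cup\{*\}$ to $0_1$. Two symbols $d,d'$ permute $A$ cyclically, and $d'$ also maps $1_1$ to $*$. There are no other transitions. The graph is strongly connected, and $c$ is phase-fixing.

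Since $a_0$ is the identity, $Q\cdot a_0^pd=A$ and $Q\cdot a_0^pd'=A\cup\{*\}$. A word is readable from $*$ but from no state of $A$ iff it has the form $wcv$, where $w$ is a word in the $a_j$, $v\in F(0_1)$, and $A\cdot w=\{1_1,\dots,1_r\}$.

Starting from $A$, a symbol $a_j$ with $j\ge1$ avoids $*$ exactly when it increments the counter by one. So the shortest such $w$ has length $2^r-1$. The continuations of $a_0^pd$ and $a_0^pd'$ therefore first differ at depth $2^r$. □

For these languages, Proposition 3.3 with $n=2r+1$ needs a window of at most $6r+2$.

For a lower bound, we transfer Rystsov's example [14] from a path to a tree.

**Proposition 3.5** Let $m\ge2$ and $2m-1\le\Delta\le m(m+1)/2$. There is a coherent language over $m$ symbols, with $m$ phases and $s\le\Delta-1$, whose shortest missing word has length $\Delta$.

**Proof** In a rooted tree with $m$ vertices, let the weight of a vertex be one more than its distance from the root. A star has total weight $2m-1$ and a path has total weight $m(m+1)/2$. Moving leaves down one level at a time, we obtain a tree of total weight $\Delta$.

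For each edge, take a symbol that swaps its ends and fixes all other vertices. One more symbol is unreadable at the root and fixes the rest. Moving a vertex to the root and applying this symbol gives a word unreadable from that vertex only. So all futures differ.

A symbol lowers the weight of a set of vertices by at most one. For a nonempty set, a decrease by exactly one is possible, by acting on a member nearest to the root. Hence a shortest missing word has length $\Delta$. Its prefix of length $\Delta-1$ leaves a set of weight one, and is phase-fixing. □

**Corollary 3.6** Let $n\ge2$, and let $L(n)$ be the least length such that any two coherent languages with at most $n$ phases, over any alphabet, are equal if they agree up to that length. Then
$$\frac{n(n+1)}2\le L(n)\le\frac{n(n+1)}2+2n-2.$$

**Proof** For the lower bound, compare the language of Proposition 3.5 with $\Sigma^*$. For the upper bound, take $p=n(n-1)/2+n-1$. By strong connectivity, a sequence $T$ as in Proposition 3.3 exists, and the procedure uses only its set of subwords of length $p+2n-1$. □

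## 4 Excluding rival generators

An observer who knows $n$ but not $s$ can run Procedure 3.2 with growing $p$. The output is correct from $p=s+m-1$ onwards. But the data might still stem from another language, whose fixing words are too long to have been seen. We now determine when this doubt ends.

**Definition 4.1** For a coherent language $C$ with at most $n$ phases, $\lambda(C,n)$ is the least $L$ such that no other coherent language over the same alphabet with at most $n$ phases agrees with $C$ on all words of length at most $L$.

### 4.1 An upper bound

After a fixing word of $C$, a rival has to imitate each phase of $C$ by a set of its own states. If these sets are large, two of them overlap substantially. A word that separates the two phases then removes the whole overlap at once.

**Proposition 4.2** If $C$ has $m\le n$ phases and a phase-fixing word of length $s$, then
$$\lambda(C,n)\le s+13m\sqrt n+4n^2/m.$$

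**Proof** Call the right-hand side $L$. Let $C'$ have at most $n$ phases and agree with $C$ up to length $L$. Let $G,H$ be the two phase generators, with state sets $Q,Q'$. Starting from the fixing word, we repeatedly prolong a word $u\in C$ with $Q\cdot u=\{q\}$. Put $B=Q'\cdot u$ and $\nu=|B|$. As long as $|u|\le L$, we have $\nu\ge1$.

*Step 1: If $\nu\ge4n/m$ and $|u|+2m-2\le L$, there is $w\in F_{2m-2}(q)$ with*
$$|B\cdot w|\le\nu-\frac{\nu^2}{8n}. \tag{2}$$

For each $y\in Q$ choose $v_y$ with $q\cdot v_y=y$ and $|v_y|\le m-1$, and put $B_y=B\cdot v_y$. If some $|B_y|\le\nu/2$, then $w=v_y$ satisfies (2), because $\nu\le n$.

Otherwise we use a standard double count. Let $d_x$ be the number of $y$ with $x\in B_y$, and put $S=\sum_{x\in Q'}d_x$. Then $S\ge m\nu/2\ge2n$. By the Cauchy–Schwarz inequality,
$$\sum_{y\ne y'}|B_y\cap B_{y'}|=\sum_x d_x(d_x-1)\ge\frac{S^2}n-S\ge\frac{S^2}{2n}\ge\frac{m^2\nu^2}{8n}.$$
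So $|B_y\cap B_{y'}|\ge\nu^2/(8n)$ for some $y\ne y'$.

After exchanging $y$ and $y'$ if necessary, there is a word $v$ of length at most $m-1$ that is readable from $y$ but not from $y'$. The word $uv_{y'}v$ is not in $C$ and has length at most $L$, so it is not in $C'$. Hence $B_{y'}\cdot v=\emptyset$. Therefore $w=v_yv$ is readable from $q$, and
$$|B\cdot w|=|B_y\cdot v|\le\nu-|B_y\cap B_{y'}|.$$

*Step 2: Fewer than $6\sqrt n$ applications of step 1 lead to $\nu<4n/m$.*

By (2), each application raises $1/\nu$ by at least $1/(8n)$ and lowers the integer $\nu$ by at least one. After $\lceil\sqrt{8n}\rceil$ applications we have $\nu\le\sqrt{8n}$, and at most $\sqrt{8n}-1$ more can follow. The total is at most $2\sqrt{8n}<6\sqrt n$. Throughout, $|u|\le s+12m\sqrt n$, so the length condition of step 1 always holds.

*Step 3: The languages are equal.*

As long as $B$ has two members, append a word of length at most $n-1$ that is readable from exactly one of the two. This shrinks $B$ without emptying it. We arrive at a word $u$ with $Q'\cdot u=\{x\}$ and
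$$|u|+m+n-1\le s+12m\sqrt n+(4n/m-1)n+m+n-1\le L.$$
Since $u\in C'$, also $u\in C$. As $u$ begins with a fixing word of $C$, the set $Q\cdot u$ is a singleton $\{q'\}$. The agreement of the languages now gives $F_{m+n-1}(q')=F_{m+n-1}(x)$. By Proposition 3.1(3), $C=C'$. □

### 4.2 Generators that imitate a language for a long time

The terms $m\sqrt n$ and $n^2/m$ are both attained by a language with only two forbidden words. For $m\ge3$ put
$$h_b=\lfloor(m-3)/2\rfloor,\qquad h_c=\lceil(m-3)/2\rceil.$$
Let $C_m$ consist of the words over $\{a,b,c\}$ that contain neither $ba^{h_b}b$ nor $ca^{h_c}c$.

Its phase generator $G_m$ has a state $\infty$ and states $(e,t)$ for $e\in\{b,c\}$ and $0\le t\le h_e$. The symbol $a$ increments $t$, maps $(e,h_e)$ to $\infty$, and fixes $\infty$. The symbol $e$ is unreadable at $(e,h_e)$ and maps every other state to $(e,0)$. The words $a^te$ separate all states. Thus $C_m$ has exactly $m$ phases, and $s=1$. Note that $h_b+2\ge m/2$.

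**Proposition 4.3** Let $3\le m\le n$ and $r=\lfloor n/m\rfloor$.

1. If $m\ge32r$, then $\lambda(C_m,n)\ge m\sqrt n/64$.
2. If $r\ge3$, then $\lambda(C_m,n)\ge3n^2/(128m)$.

**Proof of (1)** The rival will measure runs of $a$'s by sliding a pattern of possible states past a pattern of missing transitions. At the forbidden run length the patterns coincide. At every other length they meet in at most one state.

*Step 1: The patterns.* We adapt the Sidon sets of Erdős and Turán [7]. Put $z=\lfloor\sqrt{m/(32r)}\rfloor\ge1$ and $\omega=8rz^2\le m/4$. Choose a prime $P$ with $2rz<P\le4rz$. For $0\le j<2rz$ define
$$\beta(j)=(j\bmod z)+2z\,(j^2\bmod P),$$
so that $0\le\beta(j)<\omega$. We claim that, for given integers $g$ and $d$, at most one pair $j\ne j'$ satisfies
$$\lfloor j/z\rfloor-\lfloor j'/z\rfloor=g,\qquad\beta(j)-\beta(j')=d. \tag{3}$$

Indeed, $d\bmod2z$ determines $(j\bmod z)-(j'\bmod z)$, which lies strictly between $-z$ and $z$. Together with $g$, this determines $\Delta=j-j'$. Then $d$ determines $j^2-j'^2=\Delta(2j-\Delta)$ modulo $P$. Since $P$ is odd and $0<|\Delta|<P$, this determines $j$, and hence $j'$.

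For $0\le i<r$ put
$$S_{i,b}=\{\beta(j):\lfloor j/z\rfloor=2i\},\qquad S_{i,c}=\{\beta(j):\lfloor j/z\rfloor=2i+1\}.$$
Each of these sets has exactly one member in every residue class modulo $z$.

*Step 2: The rival $H$.* Put $\ell=h_c+\omega+z$. Then $\ell\le m/2+m/4+m/32<m$. The states are the pairs $(i,x)$ with $i\in\mathbb Z/r\mathbb Z$ and $\min(S_{i,b}\cup S_{i,c})\le x<\ell$. There are fewer than $rm\le n$ of them. The transitions are as follows:

- The symbol $a$ increments $x$, except that it maps $(i,\ell-1)$ to $(i,\ell-z)$. The last $z$ positions of each row thus form a cycle.
- A symbol $e\in\{b,c\}$ is unreadable at $(i,x)$ if $x\in S_{i,e}+h_e$. Otherwise it leads to $(i+1,x')$, where $x'$ is the member of $S_{i+1,e}$ congruent to $x$ modulo $z$.

All missing transitions lie at positions below $\ell-z$. Every state leads to the cycle of its row. From this cycle one reaches all members of both patterns of the next row, and hence that whole row. So $H$ is strongly connected.

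*Step 3: Reading a word from all states.* Let $U_e=\{(i,x):x\in S_{i,e}\}$, a set of $rz$ states. Powers of $a$ keep the cycles fully occupied. So after the first symbol $e\ne a$, the set of reached states is exactly $U_e$.

Now apply a block $a^te'$, with $e'\in\{b,c\}$, to a subset of $U_e$. A state $(i,x)$ is lost iff
$$x+t\in S_{i,e'}+h_{e'}. \tag{4}$$
The surviving states are mapped injectively into $U_{e'}$, because states of one row keep different residues modulo $z$.

If $e'=e$ and $t=h_e$, all states are lost. Thus the language of $H$ is contained in $C_m$.

In every other case, a solution of (4) gives a solution $j\ne j'$ of (3), where $d=h_{e'}-t$ and $g\in\{-1,0,1\}$ depends only on $e$ and $e'$. So at most one state is lost, counting all rows together. Moreover, a loss requires $t>h_{e'}-\omega$, so the block has length at least $h_b-\omega+2\ge m/4$.

A word of $C_m$ that $H$ cannot generate must therefore contain $rz$ blocks of length at least $m/4$. Since $rm\ge n/2$, its length is at least
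$$\frac m4\,rz\ge\frac m4\sqrt{\frac{rm}{128}}\ge\frac{m\sqrt n}{64}.$$

*Step 4: Such a word exists.* Let $b$ and $c$ alternate between the runs of $a$'s, so that the word stays in $C_m$. Any remaining state $(i,x)$ can be removed by the next block: take $x'\in S_{i,e'}$ and $t=h_{e'}+x'-x$. Here $t\ge0$, since $h_b\ge m/4\ge\omega$. After $rz$ blocks no state remains.

**Proof of (2)** Put $k=\lceil r/2\rceil\ge2$. We use a known generator $K$ over $\{b,c\}$ with long missing words (see [4, section 5]). It reads consecutive blocks of length $k$ and forbids the block $v=b^{k-1}c$. It stores the position within the block and whether the block has matched $v$ so far. This takes $2k-1\le r$ states.

A word missing from $K$ must contain $v$ in each of the $k$ alignments. Occurrences of $v$ cannot overlap, so the word has length at least $k^2$. The word $(vb)^k$ contains $v$ in every alignment and is missing.

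Let $H$ have the states $(y,x)$, with $y$ in $G_m$ and $x$ in $K$. There are at most $n$ of them. The first component reads every symbol. The second component reads the symbols $b,c$ that arrive while $y=\infty$, and otherwise stays unchanged. A transition exists if both components can act.

From any $(y,x)$, the word $a^m$ leads to $(\infty,x)$. From there, blocks $ea^m$ simulate any path of $K$. Every $x$ has an incoming transition, so $((e,0),x)$ is reached for some $e$. Reading the other symbol of $\{b,c\}$, or powers of $a$, or both, then reaches all states with second component $x$. So $H$ is strongly connected.

Its language is contained in $C_m$. The inclusion is proper: if $e_1\cdots e_j$ is missing from $K$, then $a^me_1\cdots a^me_j\in C_m$ is missing from $H$.

Finally, let $w\in C_m$ be missing from $H$. It is readable from $\infty$ in $G_m$, but from no $(\infty,x)$ in $H$. The symbols passed to $K$ along this path must form a missing word of $K$, so there are at least $k^2$ of them. Any two are separated by at least $h_b+1$ symbols $a$. With $k\ge n/(4m)$ we obtain
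$$|w|\ge(k^2-1)(h_b+2)\ge\frac{3k^2m}8\ge\frac{3n^2}{128m}.\qquad\square$$

**Corollary 4.4** Let $3\le m\le n$ and $1\le s\le m(m-1)/2$. Consider all coherent languages, over all alphabets, with $m$ phases and a phase-fixing word of length at most $s$. The maximum of $\lambda(C,n)$ among them is
$$\Theta\left(s+m\sqrt n+n^2/m\right),$$
with absolute constants. Moreover, $\lambda(C_m,n)=\Theta(m\sqrt n+n^2/m)$.

**Proof** The upper bounds are Proposition 4.2. If the premise of Proposition 4.3(1) fails, then $m^2<32n$, so $m\sqrt n\le32n^2/m$. If the premise of Proposition 4.3(2) fails, then $n<3m$, so $n^2/m\le9m\sqrt n$. If both fail, then $n<192$, and $\lambda\ge1$ suffices. This proves the statement about $C_m$.

For $s<2m-2$, the term $s$ is dominated by $m\sqrt n$. Otherwise, Proposition 3.5 with $\Delta=s+1$ gives a language in the class with $\lambda>s$. □

**Remark** For $n=m\ge32$, the rival of Proposition 4.3(1) has *fewer* phases than $C_m$. So the natural rule of choosing a smallest generator that matches the observed words exactly fails on every window shorter than $m^{3/2}/64$. Procedure 3.2 succeeds on $C_m$ with a window of $3m-1$.

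## 5 Reconstructing the phase generator from a noisy random sequence

Completeness is expensive, since there may be exponentially many words of a length that is itself quadratic in $n$. For random sequences, both completeness and purity can be given up. Let $k=|\Sigma|\ge2$ and $D=2n-1$.

**Definition 5.1** Let $\delta>0$. A *$\delta$-source* on a phase generator $G$ is a random word $X=X_1\cdots X_N$, readable from a state $q_0$, with the following property. Conditionally on $q_0,X_1,\dots,X_t$, each symbol readable from $q_t=q_0\cdot X_1\cdots X_t$ comes next with probability at least $\delta$. An *$\eta$-corruption* of $X$ is a word of length $N$ that differs from $X$ in at most $\eta N$ positions. It may depend on all of $X$.

Jaeger's probabilistic phase generators are $\delta$-sources if all their transition probabilities are at least $\delta$.

We again prefer minimal futures, but now compare them along the sequence, so that no long past has to occur twice. Pairwise comparison of candidates is a familiar device in statistics [6], and the union bound below is of the Occam type [2].

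**Procedure 5.2** The input is a word $T$ of length $N$ and numbers $n$ and $\eta$.

*Step 1* List all *explanations* $(H,x_0,Y)$. Here $H$ is a phase generator over $\Sigma$ with at most $n$ states, and $Y$ is a word of length $N$ that is readable from the state $x_0$ and differs from $T$ in at most $\eta N$ positions. Write $x_t=x_0\cdot Y_1\cdots Y_t$.

*Step 2* Call an explanation *sharper* than another one, with states $x'_t$, if $F_D(x_t)\subsetneq F_D(x'_t)$ for more than half of the times $0\le t<N$.

*Step 3* Return the generator of an explanation that is sharper than every explanation whose generator has a different language, if there is one.

**Proposition 5.3** Let $X$ be a $\delta$-source on a phase generator $G$ with at most $n$ states. Put $\gamma=\delta^D/(4D)$ and let $0<\varepsilon<1$. Suppose that
$$N\ge\frac2\gamma\left(kn\ln(n+1)+\ln\frac1\varepsilon\right),\qquad\eta\le\frac{\gamma}{8\ln(4k/\gamma)}.$$
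Then, with probability at least $1-\varepsilon$, Procedure 5.2 returns $G$ on every $\eta$-corruption of $X$.

**Proof** We condition on $q_0$. A *patch* is a set of at most $2\eta N$ positions, together with symbols to be written there.

*Step 1: One rival and one patch.* Fix a phase generator $H$ with at most $n$ states, a state $x_0$ and a patch. Let $Y$ be the patched version of $X$. The state $x_t$, if it is defined, is a function of $X_1,\dots,X_t$.

Call a time $t<N$ *critical* if $x_t$ is defined and $F_D(q_t)\not\subseteq F_D(x_t)$. Call it *clean* if $t+D\le N$ and the patch avoids the positions $t+1,\dots,t+D$. The premises give $D\le N/8$ and $2\eta D\le1/8$. So at most $D+2\eta ND\le N/4$ times are not clean.

Let $E$ be the event that $Y$ is readable from $x_0$ and that at least $N/2$ times are critical. We show that
$$\Pr(E)\le\exp(-\gamma N). \tag{5}$$

Let $\tau_1$ be the first clean critical time, and let $\tau_{j+1}$ be the first one not before $\tau_j+D$. These are stopping times. At $\tau_j$, select by a fixed rule a word in $F_D(q_{\tau_j})\setminus F_D(x_{\tau_j})$. With conditional probability at least $\delta^D$, the source continues with this word, and then $Y$ is unreadable from $x_0$. The outcome of this trial is known by time $\tau_j+D$.

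On $E$ there are at least $N/4$ clean critical times, each lying in some interval $[\tau_j,\tau_j+D)$. So at least $N/(4D)$ trials take place, and all of them fail. This has probability at most $(1-\delta^D)^{N/(4D)}$, which proves (5).

*Step 2: All rivals and all patches.* Counting partial transition tables, there are at most $(n+1)^{kn}$ pairs $(H,x_0)$ up to isomorphism. With $\theta=\gamma/(4k)$, the number of patches is at most
$$\sum_{i\le2\eta N}\binom Ni k^i\le\theta^{-2\eta N}(1+k\theta)^N\le\exp(\gamma N/2).$$
Hence the probability that any of the events $E$ occurs is at most $(n+1)^{kn}\exp(-\gamma N/2)\le\varepsilon$.

*Step 3: The comparison.* Assume that none occurs, and let $T$ be any $\eta$-corruption of $X$. Then $(G,q_0,X)$ is an explanation. Let $(H,x_0,Y)$ be an explanation with a different language. The word $Y$ arises from $X$ by a patch, so fewer than $N/2$ times are critical. At all other times $F_D(q_t)\subseteq F_D(x_t)$, and the inclusion is proper by Proposition 3.1(3).

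The true explanation is therefore sharper than every explanation with a different language. Two explanations cannot each be sharper than the other, so the procedure returns $G$. □

The exponent $2n-1$ cannot be improved in either premise. The example is a variant of Moore's combination lock [12].

**Proposition 5.4** Let $n\ge2$ and $\delta\le1/3$. Suppose that $N\le\delta^{-D}/10$ or that $\eta\ge10\delta^D$. Then, for every reconstruction procedure, there are a $\delta$-source on a phase generator with $n$ states and three symbols, and an $\eta$-corruption of it, on which the procedure succeeds with probability at most $3/5$.

**Proof** For $j=0,1$, let $H_j$ have the states $0,\dots,n-1$. The symbol $a$ increments the state, except that it maps $n-1$ to $j$. The symbols $b$ and $c$ lead to $0$, except that $c$ is unreadable at $n-1$. The words $a^tc$ separate the states, so both graphs are phase generators. Their languages differ, since $ba^{2n-2}c$ is generated by $H_0$ only.

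Start at $0$. Emit $a$ with probability $\delta$, emit $c$ with probability $\delta$ where it is readable, and emit $b$ otherwise. After a run of $t\le2n-3$ symbols $a$, both generators permit $c$ iff $t\ne n-1$.

Let $X^*$ arise from $X$ by changing into $b$ every $c$ that directly follows $a^{2n-2}$. Then $X^*$ has the same law for both generators. The number $Z$ of changes has mean at most $N\delta^D$. Under either premise, Markov's inequality gives $\Pr(Z>\eta N)\le1/10$.

Put $T=X^*$ if $Z\le\eta N$, and $T=X$ otherwise. On the input $X^*$, the two success probabilities of a procedure sum to at most $1$. On the input $T$, they therefore sum to at most $6/5$. □

## 6 Conclusion

Reconstructing a phase generator involves three different amounts of data. A window linear in $s$ and $n$ finds the generator. A window of worst-case order $s+m\sqrt n+n^2/m$ proves that it is the only candidate. A random sequence of roughly $\delta^{-(2n-1)}$ symbols finds it with high probability, even if it is slightly corrupted and does not contain all words of either window.

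Three questions remain. The bounds of Corollary 3.6 differ by $2n-2$, and the lower one uses a growing alphabet, so the exact worst-case window is not determined. Propositions 5.3 and 5.4 differ by polynomial factors. Finally, Procedure 5.2 is an exhaustive search, and I do not know whether its guarantee can be met in time polynomial in the length of the sequence.

## References

[1] M.V. Berlinkov, R. Ferens, A. Ryzhikov, and M. Szykuła. Synchronization of strongly connected partial DFAs and prefix codes. *Discrete Mathematics and Theoretical Computer Science*, 28(2), 2026. arXiv:2101.05057.

[2] A. Blumer, A. Ehrenfeucht, D. Haussler, and M.K. Warmuth. Occam's razor. *Information Processing Letters*, 24:377–380, 1987.

[3] J. Cai and R. Frongillo. Computational complexity of problems for deterministic presentations of sofic shifts. arXiv:2112.03484, 2022.

[4] R. Chandelkar and S.S. Chadha. Quadratic bounds for uncompletable words and matrix mortality. arXiv:2609.30817, 2026.

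[5] A. Clark and F. Thollard. PAC-learnability of probabilistic deterministic finite state automata. *Journal of Machine Learning Research*, 5:473–497, 2004.

[6] L. Devroye and G. Lugosi. *Combinatorial Methods in Density Estimation*. Springer, 2001.

[7] P. Erdős and P. Turán. On a problem of Sidon in additive number theory, and on some related problems. *Journal of the London Mathematical Society*, 16:212–215, 1941.

[8] R. Fischer. Sofic systems and graphs. *Monatshefte für Mathematik*, 80:179–186, 1975.

[9] G.E. Henter and W.B. Kleijn. Picking up the pieces: Causal states in noisy data, and how to recover them. *Pattern Recognition Letters*, 34, 2013.

[10] T.N. Hibbard. Least upper bounds on minimal terminal state experiments for two classes of sequential machines. *Journal of the ACM*, 8:601–612, 1961.

[11] H. Jaeger. Identification of behaviors in an agent's phase space. GMD, St. Augustin, October 1995.

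[12] E.F. Moore. Gedanken-experiments on sequential machines. In *Automata Studies*, pages 129–153. Princeton University Press, 1956.

[13] A. Paz. *Introduction to Probabilistic Automata*. Academic Press, 1971.

[14] I. Rystsov. Reset words for commutative and solvable automata. *Theoretical Computer Science*, 172:273–279, 1997.

[16] C.R. Shalizi and K.L. Shalizi. Blind construction of optimal nonlinear recursive predictors for discrete sequences. In *Proceedings of UAI 2004*, pages 504–511.

[17] B.A. Trakhtenbrot and Ya.M. Barzdin. *Finite Automata: Behavior and Synthesis*. North-Holland, 1973.

[18] M.J. Weinberger and M. Feder. Predictive stochastic complexity and model estimation for finite-state processes. *Journal of Statistical Planning and Inference*, 39:353–372, 1994.

[19] P. Wieczyński. Identifiability of finite-state ε-machines from finite summaries. arXiv:2609.06735, 2026.

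[20] P. Wieczyński. Stable reconstruction of finite-state ε-machines from block distributions. arXiv:2612.33578, 2026.
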